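# Highly Smooth Federated MARL with Interchangeable Agents Has Dimension-Free Round Complexity $\tilde\Theta(\epsilon^{-4/3})$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence analyses of federated multi-agent reinforcement learning (FMARL) usually give each agent a fixed local objective, although agents in one environment change each other's gradients. We keep this interaction and ask how many communication rounds it takes to find an $\epsilon$-stationary shared policy. The agents are interchangeable, have a common non-convex loss, and observe unbiased gradients of bounded variance. The number of episodes per round is a sufficiently large polynomial in $1/\epsilon$, independent of the dimension.

We determine the worst-case answer up to logarithmic factors. It is $\epsilon^{-3/2}$ when the gradient and Hessian are Lipschitz. It is $\epsilon^{-4/3}$ when the derivatives up to any fixed order $p\ge3$ are Lipschitz. For the upper bounds, the agents use the environment to compute Newton-type directions without communicating. These bounds cover symmetric finite-horizon team games with log-linear softmax policies and bounded features. The lower bounds hold for all randomized protocols in this gradient model, in polynomially large dimension, even if the agents signal through the environment.

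## 1 INTRODUCTION

Several FMARL methods replace parameter sharing by occasional synchronization through a server, and some come with convergence guarantees (Xu et al., 2023; Zhang et al., 2024). How much communication they could save in principle has remained unclear. For example, the guarantee for the learnable-aggregation method FMRL-LA (Zhang et al., 2024) requires at least order $\epsilon^{-2}$ rounds to reach gradient norm $\epsilon$, as many as one large-batch gradient step per round. It also treats each agent's gradient as a function of that agent's parameter alone. In such a model, identical agents with enough samples need only one round, because one of them can solve the problem by itself.

In a common environment, an agent's gradient is that of the shared policy only if its teammates deploy the same parameter. Local noise separates the parameters, and gradient steps can amplify the separation exponentially. We show that local episodes nevertheless save a polynomial factor in communication, and we find the exact exponent. For interchangeable agents with unbiased, bounded-variance gradients and a large polynomial episode budget, our contributions are as follows.

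- **A protocol.** It uses $O(\epsilon^{-3/2})$ rounds when the gradient and Hessian are Lipschitz, and $O(\epsilon^{-4/3}\log(1/\epsilon))$ rounds when the third derivative is Lipschitz too. Neither the number of rounds nor the number of episodes depends on the dimension. Both rates lie polynomially below the lower bounds for deterministic methods that use one exact gradient per round (Carmon et al., 2021).
- **Matching lower bounds.** In high dimension, no choice of local updates, aggregation weights or client selection improves either exponent.
- **Saturation.** The exponent stays at $4/3$ for every smoothness order $p\ge3$, although centralized methods with $p$ derivatives reach $1+1/p$ (Birgin et al., 2017). This is the relevant regime for softmax policy gradients, whose objectives are smooth to every order.

## 2 FEDERATED MARL

We describe a problem by a tuple $\langle J,g,\tau,K\rangle$. There are $n\ge2$ agents with parameters $\Theta=(\theta_1,\dots,\theta_n)\in(\mathbb R^d)^n$. The team loss $J(\Theta)$ is the negative expected return, and $g$ is the gradient feedback. Training lasts $K$ rounds of $\tau$ episodes each. The objective of the shared policy and the mean update of agent $i$ are

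$$F(\theta)=J(\theta,\dots,\theta),\qquad G_i(\Theta)=n\nabla_{\theta_i}J(\Theta). \tag{1}$$

Federated learning in the i.i.d. setting is the special case $J=\frac1n\sum_iF(\theta_i)$. We write $\|\Theta\|_\infty=\max_i\|\theta_i\|$. The constants $\Delta,L_q,\sigma$ below are positive and known.

**Assumption 1 (interchangeable agents).** $J$ is invariant under permutations of the agents, and $J(0)-\inf J\le\Delta$.

**Assumption 2 (smoothness of order $p$).** $J$ is of class $C^{p+1}$, and for all $i$, $\Theta$ and $1\le q\le p$,
$$\|D^qG_i(\Theta)[V_1,\dots,V_q]\|\le L_q\|V_1\|_\infty\cdots\|V_q\|_\infty .$$

**Assumption 3 (feedback).** In an episode played with $\Theta$, a vector $(g_1,\dots,g_n)$ is drawn afresh from a law that depends only on $\Theta$. Agent $i$ observes $g_i$, where $\mathbb Eg_i=G_i(\Theta)$ and $\mathbb E\|g_i-G_i(\Theta)\|^2\le\sigma^2$.

A round begins with arbitrary messages from the server. Before each episode, every agent chooses its parameter as a measurable function of its messages, its own observations and a random seed shared by everyone. The round ends with arbitrary uploads. Unequal numbers of local updates are covered, since a slow agent may keep its parameter for several episodes.

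After round $K$ the server outputs $\hat\theta$. The protocol *succeeds* on an instance if
$$\mathbb P\big(\|\nabla F(\hat\theta)\|\le\epsilon\big)\ge2/3. \tag{2}$$
Let $K^*(\epsilon,\tau)$ be the least $K$ such that, in every dimension, some protocol succeeds on all instances satisfying Assumptions 1–3.

In the lower bound we also allow a *side channel*. After each episode everyone receives $B$ bits, which may depend in any way on the instance and the history. This covers finite-precision rewards, value estimates and aggregation weights.

**Theorem 1.** Under Assumptions 1–3 with $p\in\{2,3\}$ and $\epsilon\le1$, there is a successful protocol with
$$K=O\big(1+\Delta L_2^{1/2}\epsilon^{-3/2}\big)\quad\text{if }p=2,$$
$$K=O\Big(\big(1+\Delta L_3^{1/3}\epsilon^{-4/3}\big)\log\big(2+L_1L_3^{-1/3}\epsilon^{-2/3}\big)\Big)\quad\text{if }p=3.$$
Each message consists of $O(1)$ vectors and scalars. For fixed $L_q,\Delta,\sigma$, it suffices to take $\tau=O((n/\epsilon)^{a_0})$ in every dimension, where $a_0$ is an absolute constant.

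**Theorem 2.** Let $p\ge2$ and $\bar p=\min\{p,3\}$. Put $L_*=L_p$ if $p\le3$, and $L_*=\min_{q\le p}L_q$ otherwise. There are $c_p>0$, depending only on $p$, and $\epsilon_0>0$, depending only on $p,L_1,\dots,L_p,\Delta,\sigma$, with the following property.

For all $\epsilon\le\epsilon_0$, $n\ge2$, $\tau\ge1$ and $B\ge0$, there is a dimension $d$, polynomial in $n,\tau,B,1/\epsilon$, in which every protocol with a $B$-bit side channel and
$$K\le\frac{c_p\,\Delta L_*^{1/\bar p}\,\epsilon^{-1-1/\bar p}}{\log(n\tau/\epsilon)} \tag{3}$$
has $\mathbb P(\|\nabla F(\hat\theta)\|>\epsilon)\ge4/5$ on some instance satisfying Assumptions 1–3. In this instance the interactions are pairwise and the noise is independent across agents.

Smoothness of order $p\ge3$ includes smoothness of order 3, so the theorems combine as follows.

**Corollary 1.** Fix $n,p\ge2$, the constants in Assumptions 1–3, and $a>a_0$. Let $\tau=\lceil\epsilon^{-a}\rceil$. As $\epsilon\to0$,
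$$K^*(\epsilon,\tau)=\begin{cases}\tilde\Theta(\epsilon^{-3/2}),&p=2,\\ \tilde\Theta(\epsilon^{-4/3}),&p\ge3,\end{cases}$$
where $\tilde\Theta$ hides at most one factor $\log(1/\epsilon)$ on each side.

**Corollary 2.** Consider a finite-horizon, partially observed team game with a finite action set that is invariant under relabeling of the agents. Suppose that every agent sees the episode cost, which lies in $[0,1]$. Let the policies be $\pi_\theta(u\mid o)\propto\exp\langle\theta,\varphi(o,u)\rangle$ with $\|\varphi\|\le1$. Then, for $\epsilon\le1/2$, REINFORCE feedback achieves (2) with $O(\epsilon^{-4/3}\log(1/\epsilon))$ rounds and polynomially many episodes. The constants depend only on $n$ and the horizon.

## 3 PROOF PRELIMINARIES

This section fixes notation and proves four lemmas. Lemmas 1 and 2 serve the upper bound, and Lemmas 3 and 4 serve the lower bound.

We write $C$ for absolute constants and $C_q$ for constants that depend only on $q$. Unmarked norms are Euclidean norms or the corresponding operator norms. By symmetry,
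$$G_i(\theta,\dots,\theta)=\nabla F(\theta)\quad\text{for every }i. \tag{4}$$
Differentiating (4) gives $\|D^{q+1}F\|\le L_q$ for $q\le p$. We put $\Lambda=\max\{1,L_1\}$ and $M=n+\Lambda+L_2+\Delta+\sigma$.

We use three classical facts.

- **Jackson's theorem.** A $\Lambda$-Lipschitz function on $[-1,1]$ is uniformly within $6\Lambda/s$ of a polynomial of degree $s$ (Rivlin, 1969).
- **Chebyshev polynomials.** The polynomials of the first and second kind satisfy $|\mathsf T_j|\le1$ and $|\mathsf U_j|\le j+1$ on $[-1,1]$.
- **Spherical caps.** If $u$ is uniform on the unit sphere of a $d'$-dimensional subspace and $w$ is fixed, then $\mathbb P(|\langle u,w\rangle|>t\|w\|)\le2e^{-d't^2/2}$ (Ball, 1997).

### 3.1 WHAT ONE ROUND CAN COMPUTE

Lemma 1 shows that one round can apply a function of the Hessian to a vector.

**Lemma 1.** Under Assumptions 1–3 with $p\ge2$, let $\eta,\nu\in(0,1)$, and let $\phi:\mathbb R\to[-1,1]$ be a fixed 1-Lipschitz function. Suppose the server broadcasts $x$ and $v$ with $\|v\|\le1$. In one round of $\mathrm{poly}(M,1/\eta,1/\nu)$ episodes, it can obtain any one of
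$$\text{(a) }\nabla F(x),\qquad\text{(b) }F(x+v)-F(x),\qquad\text{(c) }\phi(\nabla^2F(x))\,v$$
to within $\eta$, with probability at least $1-\nu$.

*Proof.* The agents play batches of episodes with constant parameters. Write $\bar g_i(\Theta)$ for the batch average of agent $i$. By Chebyshev's inequality, applied conditionally on the past, a batch of size $b$ has error above $\zeta$ with probability at most $\sigma^2/(b\zeta^2)$. We use polynomially many batches and an inverse-polynomial $\zeta$. For a polynomial $b$, we may therefore assume that all batch errors are at most $\zeta$.

Part (a) follows from (4). For (b), all agents visit the points $x+jv/s$, $j=1,\dots,s$, together. The Riemann sum for $\int_0^1\langle\nabla F(x+tv),v\rangle dt$ then has error at most $\Lambda/s+\zeta$.

For (c), Jackson's theorem gives a polynomial $\sum_{j=0}^sc_j\mathsf T_j(t)$ within $\eta/2$ of $\phi(\Lambda t)$ on $[-1,1]$, with $s=\lceil12\Lambda/\eta\rceil$. It is bounded by $3/2$, so $|c_j|\le3$.

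Let $X=(x,\dots,x)$, $H=\nabla^2F(x)$ and $\mathcal S=n\nabla^2J(X)/\Lambda$. The matrix $\mathcal S$ is symmetric. By Assumption 2 it does not increase $\|\cdot\|_\infty$, so its eigenvalues lie in $[-1,1]$. By (4), it acts as $H/\Lambda$ on vectors with $n$ equal components. Define
$$\mathcal A(Y)_i=\frac{\bar g_i(X+hY)-\bar g_i(X)}{h\Lambda}.$$
Agent $i$ obtains $\mathcal A(Y)_i$ from $Y_i$ alone, by deploying $x+hY_i$ while its teammates do likewise. If $\|Y\|_\infty\le2$, Taylor's theorem gives
$$\|\mathcal A(Y)-\mathcal SY\|\le\sqrt n\,(2L_2h+2\zeta/h)=:\rho .$$
Choose $h$ and then $\zeta$ so that $\rho\le\eta/(6(s+1)^3)$. Without communicating, the agents run
$$Y^0=(v,\dots,v),\qquad Y^1=\mathcal A(Y^0),\qquad Y^{j+1}=2\mathcal A(Y^j)-Y^{j-1}. \tag{5}$$

Let $E^j=Y^j-\mathsf T_j(\mathcal S)Y^0$. As long as the iterates satisfy $\|Y^j\|_\infty\le2$, we have $E^0=0$, $E^1=w_0$ and $E^{j+1}=2\mathcal SE^j-E^{j-1}+w_j$, with $\|w_j\|\le2\rho$. Solving the recurrence gives
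$$E^j=\sum_{l<j}\mathsf U_{j-1-l}(\mathcal S)\,w_l,\qquad\|E^j\|\le j(j+1)\rho. \tag{6}$$
Every component of $\mathsf T_j(\mathcal S)Y^0$ equals $\mathsf T_j(H/\Lambda)v$, which has norm at most 1. Hence $\|Y^j\|_\infty\le2$ for all $j\le s$, by induction. Agent 1 uploads $\sum_jc_jY_1^j$, whose error is at most $\eta/2+3(s+1)^3\rho\le\eta$. ∎

By (6), disagreement grows only quadratically under (5), whatever the signs of the eigenvalues of $\mathcal S$.

### 3.2 THE SERVER UPDATE

In this subsection $p\in\{2,3\}$ and $L_p=1$. The server holds an anchor $x$. With $H=\nabla^2F(x)$, let
$$P=(I+H^2)^{-1/4},\qquad A=PHP=H(I+H^2)^{-1/2}.$$
Both are functions of $H$ of the kind allowed in Lemma 1, and
$$\|P\|\le1,\qquad\|A\|\le1,\qquad\|P^{-1}\|\le2\Lambda,\qquad I-A^2=P^4. \tag{7}$$
Define
$$f(y)=F(x+Py)-F(x),\qquad\Phi(y)=\nabla f(y)-Ay.$$
Then $\nabla^2f(0)=A$ and $\|D^{p+1}f\|\le1$.

Set $t_0=1/2000$ and $\alpha=t_0^2/(2\Lambda)$. Let $N=1$ if $p=2$, and $N=\lceil\log_2(2\Lambda)\rceil$ if $p=3$. Write $[v]=v/\|v\|$, with $[0]=0$. For $\|y\|\le1$, let $x_y$ denote an approximation of $x+Py$ at which $F$ and $\nabla F$ are within $\alpha$ of their values at $x+Py$.

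An *outer step* has three parts.

1. Start from $y_0=0$. For $j=0,\dots,N$, obtain $r_j$ within $\alpha$ of $\Phi(y_j)$. If $j<N$, obtain a vector within $\alpha$ of $-Ar_j$, and project it onto the ball of radius $1/100$ to get $y_{j+1}$.
2. Let $\mathcal E$ consist of $-[r_0]$ and all vectors
$$\tfrac13\big(\pm[y_{j+1}+y_j]\pm[y_{j+1}-y_j]\pm[r_{j+1}-r_j]\big),\qquad0\le j<N.$$
For every $e\in\mathcal E$ and $t\in\{\pm1,\pm\frac12,t_0\}$, estimate $F(x_{te})-F(x)$ to within $\alpha$.
3. If some estimate is at most $-2t_0^2$, move the anchor to that point. Otherwise stop and output $x_{y_N}$.

Lemma 2 shows that each outer step makes progress. When $p=3$, the rescaled third derivative may be very large. The tests in part 2 either turn it into descent or certify that it is small in the directions that part 1 uses.

**Lemma 2.** Under Assumptions 1 and 2 with $p\in\{2,3\}$ and $L_p=1$, an outer step either lowers $F$ by at least $t_0^2$ or outputs a point with $\|\nabla F\|\le1$.

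*Proof.* A move lowers $F$ by at least $2t_0^2-\alpha\ge t_0^2$. Suppose the step stops. Then
$$f(te)\ge-3t_0^2\quad\text{for all tested }t\text{ and }e. \tag{8}$$
Let $\mathcal T=D^3f(0)$. We claim that $|\mathcal T[e,e,e]|\le7$ for $e\in\mathcal E$. For $p=2$ this is immediate. For $p=3$, put
$$o(t)=t\langle\nabla f(0),e\rangle+t^3\,\mathcal T[e,e,e]/6.$$
Taylor's theorem gives $|f(te)-o(t)|\le t^2/2+t^4/24$. Since $o$ is odd, applying (8) at $t$ and $-t$ yields $|o(1)|\le0.55$ and $|o(1/2)|\le0.13$. The claim follows from $\mathcal T[e,e,e]=8\big(o(1)-2o(1/2)\big)$.

Now take $e=-[r_0]$ and $t=t_0$. Since $\Phi(0)=\nabla f(0)$, in both cases we obtain
$$-3t_0^2\le f(t_0e)\le-t_0(\|r_0\|-\alpha)+t_0^2,\qquad\text{so}\qquad\|r_0\|\le5t_0. \tag{9}$$

*Case $p=2$.* By (9), the projection is inactive and $\|y_1\|\le6t_0$. The vector $P(\nabla F(x)+HPy_1)=\Phi(0)+Ay_1$ is within $2\alpha$ of $(I-A^2)r_0=P^4r_0$. Therefore
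$$\|\nabla F(x+Py_1)\|\le\|r_0\|+4\Lambda\alpha+\|y_1\|^2/2\le1/2 .$$

*Case $p=3$.* Let $u_1,u_2,u_3$ be the three normalized vectors used in part 2 at index $j$. The polarization identity
$$\mathcal T[u_1,u_2,u_3]=\frac1{48}\sum_{s\in\{\pm1\}^3}s_1s_2s_3\,\mathcal T\big[(s_1u_1+s_2u_2+s_3u_3)^{\otimes3}\big]$$
gives $|\mathcal T[u_1,u_2,u_3]|\le8\cdot27\cdot7/48<32$.

We also have $\|\nabla^2f(y)-A-\mathcal T[y]\|\le\|y\|^2/2$. Integrate along the segment from $y_j$ to $y_{j+1}$, which lies in the ball of radius $1/100$. This gives
$$\langle\Phi(y_{j+1})-\Phi(y_j),u_3\rangle\le\mathcal T\Big[\frac{y_{j+1}+y_j}2,\,y_{j+1}-y_j,\,u_3\Big]+10^{-4}\|y_{j+1}-y_j\|\le\tfrac12\|y_{j+1}-y_j\|. \tag{10}$$

Put $r_{-1}=0$ and $d_j=\|r_j-r_{j-1}\|$. Projection is non-expansive, so $\|y_{j+1}-y_j\|\le d_j+2\alpha$. Since $d_{j+1}=\langle r_{j+1}-r_j,u_3\rangle$, inequality (10) gives $d_{j+1}\le d_j/2+3\alpha$. With (9) and $N+1\le3\Lambda$, it follows that
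$$d_j\le5t_02^{-j}+6\alpha,\qquad\|r_j\|\le10t_0+6(N+1)\alpha\le11t_0 .$$
In particular, no projection is active. By (7), the vector $P\nabla F(x+Py_N)=\Phi(y_N)+Ay_N$ is then within $2\alpha$ of $P^4r_{N-1}+(r_N-r_{N-1})$. Hence
$$\|\nabla F(x+Py_N)\|\le11t_0+2\Lambda\,(5t_02^{-N}+8\alpha)\le1/2 .$$
In either case, passing to $x_{y_N}$ adds at most $\alpha$. ∎

### 3.3 A QUARTIC TEAM LOSS

Hard instances for stationary points usually contain flat regions at a small scale, which make their high derivatives large. Ours is a quartic polynomial up to a large radius, and it hides information through algebraic identities.

Fix a smooth function $\psi:[0,\infty)\to[0,2]$ with $0\le\psi'\le1$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. On any Euclidean space, define the clipping map
$$\varrho_R(z)=R\,\psi(\|z\|/R)\,[z].$$
It is the identity on the ball of radius $R$. Outside that ball its values have norm between $R$ and $2R$. Its Jacobian at $z$ is symmetric, has norm at most 1, and preserves the line through $z$. Also $\|D^q\varrho_R\|\le C_qR^{1-q}$ in every dimension, because each such derivative is evaluated in a subspace of dimension at most $q+1$.

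Fix integers $T\ge1$ and $m\ge2$, and a radius $R\ge1$. A vector $z\in\mathcal Z=(\mathbb R\times\mathbb R^n)^T$ has *blocks* $z_j=(x_j,y_j)$. *Stage* $k$ consists of the blocks with $(k-1)m<j\le km$.

Let $\gamma=\sqrt{3/2}$, and give block $j$ of stage $k$ the slope $\delta_j=\gamma^{j-km}$. Within a full stage the slopes rise from $\delta_{\min}=\gamma^{1-m}$ to 1. Define
$$\kappa_j=\frac3{2-\delta_j^2},\qquad\lambda_j=\frac{1+3\delta_{j-1}^2}{4+3\delta_{j-1}^2(1-\delta_{j-1}^2)},\qquad\mu_j=\gamma(1+\lambda_j\delta_{j-1}^2), \tag{11}$$
the last two for blocks that do not open a stage. Then $\frac32\le\kappa_j\le3$, $\frac14\le\lambda_j\le1$ and $0<\mu_j\le\frac52$.

For an agent at $z$ with a partner at $\tilde z$, let
$$S_j=\tfrac14\|z_j\|^4-9\big(x_j^3+\kappa_jx_j\|y_j\|^2\big),$$
$$Q_j=\begin{cases}x_1,&j=1,\\ \big(x_{j-1}^2-\|y_{j-1}\|^2+2\langle y_{j-1},\tilde y_{j-1}\rangle\big)\,x_j,&j>1\text{ opens a stage},\\ \big(x_{j-1}^2+\lambda_j\|y_{j-1}\|^2\big)\,x_j+\mu_jx_{j-1}\langle y_{j-1},y_j\rangle,&\text{otherwise}.\end{cases}$$
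Let $\Psi(z,\tilde z)$ be $\sum_{j\le T}(S_j-Q_j)$, evaluated after applying $\varrho_R$ to every block of $z$ and $\tilde z$. For $Z=(z^1,\dots,z^n)\in\mathcal Z^n$, the team loss and its mean updates are
$$J^0(Z)=\frac1{n(n-1)}\sum_{i\ne l}\Psi(z^i,z^l),\qquad G_i^0(Z)=\frac1{n-1}\sum_{l\ne i}\big(\nabla_1\Psi(z^i,z^l)+\nabla_2\Psi(z^l,z^i)\big). \tag{12}$$
Write $F^0(z)=\Psi(z,z)$.

Lemma 3 bounds the derivatives and shows that the gradient stays large until the last block is used.

**Lemma 3.** The loss $J^0$ is symmetric and has the following properties.

1. $J^0(0)-\inf J^0\le CT$.
2. $\|\nabla\Psi\|\le CR^3\sqrt T$, and $\|D^{q+1}\Psi\|\le C_qR^{3-q}$ for every $q\ge1$.
3. If $\|z_T\|<1$, there is a block $j$ with $\|z_j\|<1$ and $\partial F^0(z)/\partial x_j\le-1/8$.

*Proof.* In terms of the clipped blocks,
$$S_j-Q_j\ge\tfrac14\|z_j\|^4-C\big(1+\|z_j\|^3+\|z_{j-1}\|^3+\|\tilde z_{j-1}\|^3\big).$$
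After summing over $j$ and averaging over ordered pairs, every cubic term is matched by a quartic term in the same block of the same agent. Hence $J^0\ge-CT$. Also $J^0(0)=0$, which proves part 1.

Each $S_j-Q_j$ is a sum of $O(1)$ homogeneous polynomials of degree at most 4, whose multilinear norms are bounded independently of $n$. Since $\varrho_R(z)=R\varrho_1(z/R)$, its derivative of order $q+1$ after clipping has norm at most $C_qR^{3-q}$ for $q\ge0$. Each block occurs in at most two summands. This gives the gradient bound directly, and the higher bounds by the Cauchy–Schwarz inequality.

For part 3, let $j$ be the least index such that $\|z_l\|<1$ for all $l\ge j$. Clipping is inactive near these blocks. Either $j=1$ or the clipped block $j-1$ has norm at least 1. With $\tilde z=z$, each case in the definition of $Q_j$ therefore gives $\partial Q_j/\partial x_j\ge1/4$. Moreover,
$$-\frac{\partial S_j}{\partial x_j}\ge\Big(\frac{27}2-1\Big)\|z_j\|^2,\qquad\Big|\frac{\partial Q_{j+1}}{\partial x_j}\Big|\le\frac52\|z_j\|\,\|z_{j+1}\|\le\frac52\|z_j\|,$$
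where the second term is absent if $j=T$. Thus
$$-\frac{\partial F^0}{\partial x_j}\ge\frac14+\frac{25}2\|z_j\|^2-\frac52\|z_j\|\ge\frac18 .\qquad∎$$

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. In block $j$, the *line of agent $i$* is the span of $(1,\delta_je_i)$. These lines almost coincide at the start of a stage and are well separated at its end.

Let $V_{i,k}\subset\mathcal Z$ be the subspace of vectors that are arbitrary in the stages before $k$, lie on the lines of agent $i$ in stage $k$, and vanish in later stages. Lemma 4 shows that these subspaces are almost invariant under the agents' gradients.

**Lemma 4.** If $\operatorname{dist}(z^i,V_{i,k})\le\xi$ for every $i$, then for every $i$,
$$\operatorname{dist}\big(G_i^0(Z),V_{i,k}\big)\le C_*R^2(\xi+\delta_{\min}), \tag{13}$$
where $C_*\ge1$ is an absolute constant.

*Proof.* By (12) and Lemma 3, $G_i^0$ is $CR^2$-Lipschitz for $\|\cdot\|_\infty$, so we may take $\xi=0$. Consider $\Psi(z,\tilde z)$ with $z\in V_{i,k}$, $\tilde z\in V_{l,k}$ and $i\ne l$. Blockwise clipping preserves these subspaces, as do its Jacobians at these points. It thus suffices to differentiate the polynomials at blocks of norm at most $2R$.

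*Earlier stages.* Terms whose index lies before stage $k$ involve only unconstrained blocks.

*The terms $S_j$ of stage $k$.* At $z_j=t(1,\delta_je_i)$, the quartic part has a gradient parallel to $z_j$. The cubic in parentheses has gradient $t^2(3+\kappa_j\delta_j^2,\ 2\kappa_j\delta_je_i)$. This lies on the same line, because $3+\kappa_j\delta_j^2=2\kappa_j$.

*The inner terms $Q_j$ of stage $k$.* Put $\delta=\delta_{j-1}$, $z_{j-1}=t'(1,\delta e_i)$ and $z_j=t(1,\gamma\delta e_i)$. Then
$$\nabla_{z_j}Q_j=t'^2(1+\lambda_j\delta^2)\,(1,\gamma\delta e_i),$$
$$\nabla_{z_{j-1}}Q_j=tt'\big(2+\gamma\mu_j\delta^2,\ (2\lambda_j+\gamma\mu_j)\,\delta e_i\big).$$
The first vector lies on the line of agent $i$. So does the second, because $2(1-\lambda_j)=\frac32(1+\lambda_j\delta^2)(1-\delta^2)$ by (11).

*The term $Q_j$ that opens stage $k$.* Its gradient in block $j$ is $(c,0)$ with $|c|\le12R^2$. This is within $12R^2\delta_{\min}$ of the line of agent $i$. Its remaining gradients, including the partner's, lie in stage $k-1$.

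*The term $Q_j$ that opens stage $k+1$.* Here $\delta_{j-1}=1$, so $x_{j-1}^2=\|y_{j-1}\|^2$. Also $\langle y_{j-1},\tilde y_{j-1}\rangle=0$, because $i\ne l$, and $x_j=0$. Both factors of $Q_j$ vanish, and hence so does its gradient.

*All other terms.* These involve only zero blocks and have degree at least 3, so their gradients vanish.

Substituting into (12) proves (13). ∎

## 4 PROOF OF THEOREMS

### 4.1 THE UPPER BOUND

**Proof of Theorem 1.** Let $\ell=(\epsilon/L_p)^{1/p}$, and replace $J(\Theta)$ by $J(\ell\Theta)/(\epsilon\ell)$. The target accuracy and $L_p$ both become 1. The other constants become
$$L_q\ell^q/\epsilon,\qquad\sigma/\epsilon,\qquad\Delta L_p^{1/p}\epsilon^{-1-1/p}. \tag{14}$$
We use the same letters for the rescaled constants. For fixed original constants, $M$ is now polynomial in $n/\epsilon$.

The server starts at $x=0$ and repeats outer steps. While all its estimates are accurate, $F(x)\le F(0)$. Smoothness then gives $\|\nabla F\|\le\sqrt{2\Lambda\Delta}+\Lambda$ on the unit ball around $x$. Each estimate in Section 3.2 takes $O(1)$ queries of Lemma 1:

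- For $x_y$, query $Py$, project the answer onto the unit ball, and add $x$.
- For $F(x_y)-F(x)$, use query (b).
- For $\Phi(y)=P\nabla F(x+Py)-Ay$, use query (a) at $x_y$ and query (c) twice.
- For $Ar_j$, use query (c).

Vectors of norm above 1 are normalized before a query (c), and the answer is scaled back. All these vectors have norm $\mathrm{poly}(M)$. An accuracy $\eta=1/\mathrm{poly}(M)$ in Lemma 1 therefore gives every estimate the required accuracy $\alpha$.

An outer step takes $O(N)$ rounds. By Lemma 2, the server stops within $1+\Delta/t_0^2$ outer steps and outputs a point with $\|\nabla F\|\le1$. We cap the number of rounds at the resulting bound $K=O((1+\Delta)N)$ and take $\nu=1/(3K)$. All estimates are then accurate with probability at least $2/3$, and $\tau=\mathrm{poly}(M)$. Substituting (14) gives the stated bounds. ∎

**Proof of Corollary 2.** Let $c$ be the episode cost, and let $\mathcal L_\Theta=\sum_{i,t}\log\pi_{\theta_i}(u_{i,t}\mid o_{i,t})$. The law of a trajectory has density $e^{\mathcal L_\Theta}$ with respect to a measure that does not depend on $\Theta$.

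The gradient of $\log\pi_\theta$ is a centered feature vector. Its higher derivatives are, up to sign, cumulants of the features. All of these have bounds depending only on their order. Each derivative of $J$ is the expectation of $c$ times a polynomial in derivatives of $\mathcal L_\Theta$. Thus Assumption 2 holds with $p=3$ and constants depending only on $n$ and the horizon.

Assumption 1 holds with $\Delta=1$. Agent $i$ can compute $g_i=n\,c\,\nabla_{\theta_i}\mathcal L_\Theta$ from its own trajectory. This estimator is unbiased and bounded, so Theorem 1 applies. ∎

### 4.2 THE LOWER BOUND

**Proof of Theorem 2.** We embed $J^0$ in a random subspace and use the noise to remove the small error in (13).

*The instance.* Let $d_0=(n+1)T$, and let $U:\mathcal Z\to\mathbb R^d$ be a uniformly random linear isometry. Let $W=CR^3\sqrt T\ge R$ bound $\|\nabla\Psi\|$ and every $\|G_i^0\|$. Put $R'=16(W+1)$ and $z(\theta)=U^\top\varrho_{R'}(\theta)$. Define
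$$J(\Theta)=J^0\big(z(\theta_1),\dots,z(\theta_n)\big)+\frac1{32n}\sum_i\|\theta_i\|^2 .$$
This loss is symmetric and pairwise, and $J(0)-\inf J\le CT$. With $Z=(z(\theta_1),\dots,z(\theta_n))$,
$$G_i(\Theta)=D\varrho_{R'}(\theta_i)\,U\,G_i^0(Z)+\theta_i/16. \tag{15}$$

Apply the chain rule to a derivative of order $q+1\ge2$ of $\Psi(z(\theta),z(\tilde\theta))$. A term containing $D^s\Psi$ is bounded by $C_q\|D^s\Psi\|R'^{\,s-q-1}$. For $s\ge2$, this is at most $C_qR^{3-q}$, by Lemma 3 and $R'\ge R$. For $s=1$, it is at most $C_qR'^{\,1-q}\le C_qR^{3-q}$. In the norm of Assumption 2, we therefore have
$$\|D^qG_i\|\le C_qR^{3-q}\quad\text{for all }q\ge1. \tag{16}$$

Next,
$$\|z(\theta)_T\|<1\quad\Longrightarrow\quad\|\nabla F(\theta)\|\ge1/16. \tag{17}$$
Indeed, if $\|\theta\|\ge R'$, then (15) gives $\|\nabla F(\theta)\|\ge R'/16-W=1$. Otherwise $\varrho_{R'}$ is the identity near $\theta$. In the direction given by part 3 of Lemma 3, the derivative of $F$ is then at most $-1/8+1/16$.

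*Scaling.* We use the loss $32\epsilon\ell\,J(\Theta/\ell)$. By (16), its smoothness constants of order $q\le p$ are at most $\bar C\epsilon\,\ell^{-q}R^{3-q}$, where $\bar C$ depends only on $p$. Choose
$$\ell=(\bar C\epsilon/L_*)^{1/\bar p},\qquad R=\begin{cases}1,&p\le3,\\1/\ell,&p\ge4,\end{cases}\qquad T=\Big\lfloor\frac{\Delta}{32C\epsilon\ell}\Big\rfloor. \tag{18}$$
For $p\le3$, the constant of order $q$ is at most $L_p\ell^{p-q}$, which is at most $L_q$ for small $\epsilon$. For $p\ge4$, it is at most $\bar C\epsilon\ell^{-3}=L_*\le L_q$ at every order. So Assumptions 1 and 2 hold.

Take $\epsilon_0\le\min\{1/2,\sigma/32\}$ small enough that also $1\le R\le\epsilon^{-2}$ and $2\le T\le\epsilon^{-2}$. It now suffices to give the unscaled loss feedback of variance at most 1 under which $\|\nabla F(\hat\theta)\|\ge1/16$ with probability at least $4/5$.

*The feedback.* Set
$$\nu=\frac1{10nT\tau},\qquad h=\sqrt{\nu/d_0},\qquad\xi=\frac h{3C_*R^2}.$$
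Let $m\ge2$ be the least integer with $\delta_{\min}\le\xi$. Then $m\le C\log(n\tau/\epsilon)$. For small enough $c_p$, (3) and (18) imply
$$Km<T. \tag{19}$$

For each agent $i$, choose an orthonormal basis of every block that contains a unit vector on the line of agent $i$. Together these form a basis $\mathcal B_i$ of $\mathcal Z$, in which every $V_{i,k}$ is a coordinate subspace. Obtain $\hat G_i$ from $G_i^0(Z)$ by rounding each coordinate in $\mathcal B_i$ toward zero to a multiple of $h$. Then $\|\hat G_i\|\le W$ and $\|\hat G_i-G_i^0(Z)\|^2\le\nu$. Under the hypothesis of Lemma 4, the bound (13) is less than $h$. Hence
$$\operatorname{dist}(z(\theta_i),V_{i,k})\le\xi\ \text{ for all }i\quad\Longrightarrow\quad\hat G_i\in V_{i,k}\ \text{ for all }i. \tag{20}$$

Let $\chi_i$ be Bernoulli$(\nu)$ variables, independent across agents and episodes, and let
$$g_i=D\varrho_{R'}(\theta_i)\,U\Big(\hat G_i+\frac{\chi_i}\nu\big(G_i^0(Z)-\hat G_i\big)\Big)+\frac{\theta_i}{16}. \tag{21}$$
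This feedback is unbiased and has variance at most 1. Since $K<T$, all the $\chi_i$ vanish throughout training with probability at least $9/10$. We condition on this event and on the random seed, both of which are independent of $U$.

*Records.* Agents can signal by changing their parameters, so an agent's feedback may depend on what its teammates know. We handle this by enumerating all possible signals.

A *record* specifies a $B$-bit string for each episode. For each agent $i$ and each episode of round $k$, it also specifies a vector of $V_{i,k}$ of norm at most $W$ whose coordinates in $\mathcal B_i$ are multiples of $h$. The number of records is at most
$$\mathcal N=2^{BT\tau}\,(2W/h+1)^{d_0nT\tau},$$
which does not depend on $d$.

The *replay* of a record runs the protocol with the recorded strings as side messages, and with the recorded vectors in place of the bracket in (21). Fix one record. By induction over the episodes of its replay:

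- Everything observed or sent through round $k$ depends on $U$ only through its restriction to stages $1,\dots,k$.
- Every parameter deployed by agent $i$ in round $k$ depends on $U$ only through $U|_{V_{i,k}}$.

The second statement holds because $V_{i,k}$ contains all earlier stages and all vectors recorded for agent $i$ in round $k$. The Jacobian in (21) depends only on that agent's own parameter.

Let $e\in\mathcal B_i$ lie outside $V_{i,k}$. Given $U|_{V_{i,k}}$, the vector $Ue$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. Since $\|\varrho_{R'}(\theta_i)\|\le2R'$, every parameter deployed by agent $i$ in round $k$ of the replay satisfies
$$\mathbb P\Big(|\langle e,z(\theta_i)\rangle|>\frac\xi{\sqrt{d_0}}\Big)\le2\exp\Big(-\frac{(d-d_0)\,\xi^2}{8R'^2d_0}\Big).$$
The same bound holds for each coordinate of $z(\hat\theta)$ beyond stage $K$. Choose
$$d=d_0+\Big\lceil\frac{8R'^2d_0}{\xi^2}\log\big(20\,\mathcal N d_0(nT\tau+1)\big)\Big\rceil,$$
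which is polynomial in $n,\tau,B,1/\epsilon$. By a union bound and (19), with probability at least $9/10$ the following hold in *every* replay:
$$\operatorname{dist}(z(\theta_i),V_{i,k})\le\xi\ \text{ throughout round }k,\ \text{for all }i,k;\qquad\|z(\hat\theta)_T\|\le\xi<1. \tag{22}$$

*The actual run.* On this event, we show that the actual run is a replay. Suppose that its rounded gradients and side messages so far form the beginning of a record, and complete that record with zeros. The replay agrees with the actual run up to and including the choice of the next parameters. By (22) and (20), the next rounded gradients again lie in the required subspaces. The claim follows by induction.

The actual output therefore satisfies (22), and (17) gives $\|\nabla F(\hat\theta)\|\ge1/16$. This happens with overall probability at least $4/5$. Averaging over $U$ gives one fixed instance with the same property. After scaling, the gradient norm is at least $2\epsilon$. ∎

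The two proofs locate the limit of local training. Linear computations with one Hessian can be arranged so that disagreement grows polynomially. Each nonlinear link of the hard instance instead multiplies it by $\gamma$, and logarithmically many links force a round. A link lowers the loss by order $\epsilon\ell$. Since the links are quartic polynomials, bounds on higher derivatives never force $\ell$ above order $\epsilon^{1/3}$.

## 5 RELATED WORK

**Cooperative MARL** Chen et al. (2022) identify homogeneous Markov games in which policy sharing loses nothing, and they study consensus-based actor-critic methods for them. Xiong & Singh (2026) reduce the communication needed for equilibrium learning when global information is exchanged only occasionally. Our target is a stationary shared policy, and our episode budget cannot grow with the dimension.

**Distributed MARL** Xu et al. (2023) and Zhang et al. (2024) analyze periodic aggregation through fixed local objectives. Our formulation follows theirs and adds the dependence on teammates. Salgia & Chi (2024) characterize communication in federated Q-learning, where each agent samples its own copy of the environment. Zindari et al. (2025) relate communication to the strength of coupling in games whose players use outdated strategies of their opponents. Here gradients are taken at the parameters actually deployed. This makes (5) possible, and it also permits the signalling that Theorem 2 must exclude.

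**Higher-order optimization** The rates $\epsilon^{-3/2}$ and $\epsilon^{-4/3}$ are those of cubic Newton (Nesterov & Polyak, 2006) and of third-order tensor methods (Birgin et al., 2017). Bullins et al. (2021) spend a round on a quadratic subproblem in distributed convex optimization, with machines that do not interact. Nesterov (2021) obtains third-order rates from second-order information for convex functions. The stability estimate (6) is classical (Clenshaw, 1955; Musco et al., 2018). Preconditioning by the absolute Hessian appears in Dauphin et al. (2014). Our server update also draws on descent along cubic terms (Anandkumar & Ge, 2016) and on turning failed convergence into descent (Carmon et al., 2017).

**Lower bounds** Chains, random embeddings, and norm clipping with a quadratic penalty come from Woodworth & Srebro (2016) and Carmon et al. (2020). Carmon et al. (2021) use a nearly quartic potential to treat all smoothness orders for first-order methods. Hiding information behind a rare event is due to Arjevani et al. (2023). To our knowledge, the diverging invariant lines of Lemma 4, and the polynomial interaction that blocks the next stage, are new.

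## 6 BASELINE METHODS

Table 1 compares the dependence on $\epsilon$. Centralized methods are charged one round per oracle call.

Table 1: Rounds needed to reach $\|\nabla F\|\le\epsilon$.

| Setting or method | $p=2$ | $p\ge3$ |
|---|---|---|
| One large-batch gradient step per round | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Acceleration with exact gradients (Carmon et al., 2017) | $\tilde O(\epsilon^{-7/4})$ | $\tilde O(\epsilon^{-5/3})$ |
| Any deterministic method with one exact gradient per round (Carmon et al., 2021) | $\Omega(\epsilon^{-12/7})$ | $\Omega(\epsilon^{-8/5})$ |
| **Interchangeable interacting agents (Corollary 1)** | $\tilde\Theta(\epsilon^{-3/2})$ | $\tilde\Theta(\epsilon^{-4/3})$ |
| Exact derivatives up to order $p$ (Birgin et al., 2017; Carmon et al., 2020) | $\Theta(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-1-1/p})$ |
| Identical agents without interaction, large polynomial $\tau$ | $1$ | $1$ |

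The comparison has three limits. First, it counts rounds only. The budget in Theorem 1 is a polynomial of large, unoptimized degree, and the smallest budget that gives these exponents remains open. Second, Theorem 1 relies on (4), so it does not cover general non-i.i.d. agents. Third, Theorem 2 is a worst-case result over Assumptions 1–3. Its dimension grows with $\tau$, and its noise has a different law for each agent. We do not claim the same lower bound for identically distributed noise or for the softmax games of Corollary 2.

## REFERENCES

- A. Anandkumar and R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. COLT, 2016.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
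- E. Birgin, J. Gardenghi, J. Martínez, S. Santos, and Ph. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, 2017.
- B. Bullins, K. K. Patel, O. Shamir, N. Srebro, and B. Woodworth. A stochastic Newton algorithm for distributed convex optimization. NeurIPS, 2021.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I and II. *Math. Program.*, 2020 and 2021.
- D. Chen, Y. Li, and Q. Zhang. Communication-efficient actor-critic methods for homogeneous Markov games. arXiv:2202.09422, 2022.
- C. Clenshaw. A note on the summation of Chebyshev series. *Math. Tables Aids Comput.*, 1955.
- Y. Dauphin et al. Identifying and attacking the saddle point problem in high-dimensional non-convex optimization. NeurIPS, 2014.
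- C. Musco, C. Musco, and A. Sidford. Stability of the Lanczos method for matrix function approximation. SODA, 2018.
- Y. Nesterov. Superfast second-order methods for unconstrained convex optimization. *J. Optim. Theory Appl.*, 2021.
- Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
- T. Rivlin. *An Introduction to the Approximation of Functions*. Blaisdell, 1969.
- S. Salgia and Y. Chi. The sample-communication complexity trade-off in federated Q-learning. NeurIPS, 2024.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- N. Xiong and A. Singh. Cooperative multi-agent RL with communication constraints. arXiv:2601.12518, 2026.
- X. Xu, R. Li, Z. Zhao, and H. Zhang. The gradient convergence bound of federated multi-agent reinforcement learning with efficient communication. *IEEE Trans. Wireless Commun.*, 2023. arXiv:2103.13026.
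- Y. Zhang et al. Towards cost-efficient federated multi-agent RL with learnable aggregation. PAKDD, 2024.
- A. Zindari, P. Yazdkhasti, A. Rodomanov, T. Chavdarova, and S. Stich. Decoupled SGDA for games with intermittent strategy communication. ICML, 2025.
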